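# Tensor Robust Principal Component Analysis via Gated Shrinkage: An Adversarial Corruption Rate Independent of the Tube Length for Random Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor robust principal component analysis (TRPCA) based on the t-SVD corrects a constant fraction of errors when their positions are random. When an adversary chooses the positions, guarantees based on incoherence deteriorate with the tube length $N_3$. We show that this loss can be avoided for random tensors. Let $\mathcal L=\mathcal A*\mathcal B^T$ be an $N_1\times N_2\times N_3$ tensor of known tubal rank $r$ with Gaussian factors, and let $n=\min\{N_1,N_2\}\ge Cr\log^2(2N_3)$. We give a non-convex iteration that, with high probability, converges linearly to $\mathcal L$ whenever at most a fraction $c/(r\log 2r)$ of each horizontal and lateral slice is altered. The positions and values of the errors may depend on $\mathcal L$. Each step costs one t-SVD and one sort, and it erases every Fourier slice whose singular values are abnormal. The underlying deterministic theorem allows dense noise. It applies to well-spread tensors whose slice ranks are known and whose slice scales are known up to a conditioning factor. In contrast, every model that sums concave functions of the singular values and of the entries fails on the same random tensors, for some errors of rate $O(1/\sqrt{rN_3}+1/n)$: the true decomposition is not its unique minimizer.

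**Keywords** Tensor robust principal component analysis · Tensor singular value decomposition · Adversarial errors · Non-convex optimization · Exact recovery · Block circulant random matrices

**Mathematics Subject Classification** 15A69 · 65K05 · 90C26 · 60B20

## 1 Introduction

Videos, hyperspectral images and medical scans are third-order arrays, and their third dimension is often long. Their gross errors are seldom scattered at random. Occlusions, dead sensors and periodic interference all produce errors with a pattern. A recovery theory for such data should allow arbitrary error positions, and it should remain useful as the third dimension grows.

Robust principal component analysis [4,6] separates a low-rank matrix from sparse errors. Its tensor version, TRPCA, seeks to split $\mathcal X\in\mathbb R^{N_1\times N_2\times N_3}$ as

$$\mathcal X=\mathcal L+\mathcal E,\qquad \mathcal L\text{ of low rank},\quad \mathcal E\text{ sparse}.\tag{1.1}$$

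In the framework of the tensor singular value decomposition (t-SVD) [13], the relevant rank is the tubal rank. This is the largest rank among the slices $\hat{\mathbf L}_k$ obtained by a Fourier transform along the third mode. Lu et al. [16] proposed the convex model

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_{\ell_1}\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E,\tag{1.2}$$

where $\|\cdot\|_*$ is the tensor nuclear norm (TNN). Under incoherence conditions, they proved that it corrects a constant fraction of errors with uniformly random support.

Many non-convex models replace the two norms in (1.2) by tighter surrogates. Li, Li, Chen and Xiao [15], whose work is our starting point, apply the function $e^\gamma x/(\gamma+x)$ to the singular values and a weighted $\ell_p$-norm to the errors. They report large gains over (1.2) on images, brain scans and videos. Their analysis concerns stationary points, so it leaves open how much corruption non-convexity can actually correct.

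Much less is known when the error positions are arbitrary. Suppose that at most a fraction $\alpha$ of each row and column of a $\mu$-incoherent matrix of rank $r$ is corrupted. Then $\alpha=O(1/(\mu r))$ suffices for convex [11] and non-convex [18] methods. The block circulant matrix of a tensor of tubal rank $r$ has rank up to $rN_3$, so these results give $\alpha=O(1/(\mu rN_3))$. The direct analyses of non-convex t-SVD algorithms in [19,21] also assume incoherence. For the class of errors considered here, incoherence, rank and conditioning alone cannot give a guarantee at $\alpha=1/N_3$ (Example 1). We know of no earlier polynomial-time guarantee for this class whose rate is independent of $N_3$, even for random tensors of tubal rank one.

Our approach begins with a feature of the surrogate in [15]. As $\gamma\to0$, it tends to the *average* rank of the Fourier slices. This equals the tubal rank only when all slices have the same rank. A spurious component in one slice can raise the tubal rank by one, but it raises the average rank by only $1/N_3$. An adversary can exploit this by concentrating the errors in a few frequencies. Our remedy is to test each slice separately and to erase it completely when it fails the test.

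The main contributions are as follows.

(a) We propose an iteration with a gated t-SVD shrinkage and prove that it converges globally at rate $1/2$, with stability under dense noise (Theorem 2). The theorem is deterministic. It assumes that $\mathcal L$ is spread, that the ranks of its Fourier slices are known, and that their singular values are known up to a factor $\kappa$. Its constants do not involve $N_3$.

(b) For Gaussian tensors $\mathcal A*\mathcal B^T$ with $\min\{N_1,N_2\}\ge Cr\log^2(2N_3)$, the iteration corrects, with high probability, every error pattern of rate $c/(r\log 2r)$ (Theorem 3). It needs only the rank and the rate as inputs. Theorem 4 allows an arbitrary core tensor, given the spectral information in (a) and larger side lengths.

(c) We show that tighter separable concave surrogates do not remove the dependence on $N_3$ (Theorem 1 and Corollary 1). For fixed $r$, as the dimensions grow within the range in (b), the rate that their global minimizers can tolerate tends to zero. The rate in (b) stays constant.

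Several ingredients have earlier sources. Alternating a low-rank step with a thresholding step goes back to [18,23], and thresholding by row and column quotas appears in [22]. Treating unreliable symbols as erasures is classical in decoding [9]. Spread subspaces are standard in error correction over the reals [5,10], and Lemma 4(i) adapts Wedin's perturbation argument [20]. The gate, its analysis, and a spreading bound at constant density for random block circulant matrices (Lemma 5) are the new elements.

Section 2 fixes the notation. Section 3 explains the limits of separable surrogates and presents the model and the algorithm. Section 4 proves convergence, and Section 5 treats random tensors. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

For $\mathcal X\in\mathbb R^{N_1\times N_2\times N_3}$, we call $\mathcal X(i,:,:)$ a horizontal slice, $\mathcal X(:,j,:)$ a lateral slice and $\mathcal X(i,j,:)$ a tube. The third index runs over $\mathbb Z_{N_3}$, and $n=\min\{N_1,N_2\}$. For a set $S$ of positions, $P_S$ sets all entries outside $S$ to zero.

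The singular values of a matrix $\mathbf M$ are $\sigma_1(\mathbf M)\ge\sigma_2(\mathbf M)\ge\cdots$, continued by zeros. We write $\|\mathbf M\|=\sigma_1(\mathbf M)$, and $[\mathbf M]_\rho$ is an SVD of $\mathbf M$ truncated to $\rho$ terms. The letters $C$ and $c$ denote positive absolute constants.

### 2.2 Review of the t-SVD

The Fourier slices of $\mathcal X$ are

$$\hat{\mathbf X}_k=\sum_{l}\mathcal X(:,:,l)\,e^{-2\pi\mathrm i kl/N_3},\qquad k\in\mathbb Z_{N_3}.$$

A tensor is real exactly when $\hat{\mathbf X}_{-k}=\overline{\hat{\mathbf X}_k}$ for all $k$. Moreover,

$$\|\mathcal X\|_F^2=\frac1{N_3}\sum_k\|\hat{\mathbf X}_k\|_F^2.\tag{2.1}$$

The t-product $\mathcal X*\mathcal Y$ has Fourier slices $\hat{\mathbf X}_k\hat{\mathbf Y}_k$. Equivalently, it is matrix multiplication with tubes multiplied by cyclic convolution. The transpose $\mathcal X^T$ has Fourier slices $\hat{\mathbf X}_k^*$. The t-SVD consists of the SVDs of the Fourier slices, and the tubal rank is $\max_k\operatorname{rank}\hat{\mathbf X}_k$ [13]. We put $\|\mathcal X\|=\max_k\|\hat{\mathbf X}_k\|$.

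A set $K\subseteq\mathbb Z_{N_3}$ is *symmetric* if $K=-K$. The real tensor $\mathcal X_K$ is then obtained by keeping the Fourier slices in $K$ and setting the others to zero. A set of the form $\{k,-k\}$ is called a *frequency class*.

### 2.3 Sparse and Spread Tensors

**Definition 1** Let $0<\alpha<1/2$. A set of positions is *$\alpha$-sparse* if it has at most $\alpha N_2N_3$ elements in each horizontal slice and at most $\alpha N_1N_3$ in each lateral slice. A tensor is $\alpha$-sparse if its support is. We define

$$|\mathcal Z|_\alpha=\max\{\|P_S\mathcal Z\|_F:\ S\text{ is }\alpha\text{-sparse}\}.$$

This is a seminorm, and $|\mathcal Z|_\alpha\le\|\mathcal Z\|_F$. The definition allows whole tubes to be corrupted. It also allows errors in every tube at once.

**Definition 2** A subspace of $\mathbb R^{m\times1\times N_3}$ is *$(\beta,\theta)$-spread* if $\|P_Sz\|_F\le\theta\|z\|_F$ for every $z$ in it and every $S$ with $|S|\le\beta mN_3$. The *column module* $\mathfrak U(\mathcal L)$ is the space of real lateral slices $z$ with $\hat z_k\in\operatorname{range}\hat{\mathbf L}_k$ for all $k$.

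We shall use two conditions on $\mathcal L$.

- **(S1)** $\mathfrak U(\mathcal L)$ and $\mathfrak U(\mathcal L^T)$ are $(2\alpha,\theta)$-spread.
- **(S2)** $|\mathcal L_K|_\alpha\le\theta_0\|\mathcal L_K\|_F$ for every symmetric set $K$.

Let $\Pi_k$ and $\Gamma_k$ be the orthogonal projectors onto the ranges of $\hat{\mathbf L}_k$ and $\hat{\mathbf L}_k^*$.

**Lemma 1** *Suppose that (S1) holds. Then (S2) holds with $\theta_0=\theta$. Moreover, if $\Delta=\Delta'+\mathcal W$ with $\Delta'$ being $2\alpha$-sparse, then*

$$\max\Big\{\frac1{N_3}\sum_k\|\Pi_k\hat\Delta_k\|_F^2,\ \frac1{N_3}\sum_k\|\hat\Delta_k\Gamma_k\|_F^2\Big\}\le\big(\theta\|\Delta'\|_F+\|\mathcal W\|_F\big)^2.$$

*Proof* Every lateral slice of $\mathcal L_K$ lies in $\mathfrak U(\mathcal L)$, which gives the first claim.

Multiplying the Fourier slices by $\Pi_k$ applies to each lateral slice the orthogonal projector $\Pi$ onto $\mathfrak U(\mathcal L)$. If $z$ is a lateral slice of $\Delta'$ with support $S$, then

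$$\|\Pi z\|_F^2=\langle P_S\Pi z,z\rangle\le\theta\|\Pi z\|_F\|z\|_F.$$

Thus the projection of $\Delta'$ has norm at most $\theta\|\Delta'\|_F$, and that of $\mathcal W$ has norm at most $\|\mathcal W\|_F$. Transposition gives the bound involving $\Gamma_k$. □

We also recall three standard results.

**Lemma 2**

(i) (Rotfel'd; see [1, Chapter IV]) *If $\phi:[0,\infty)\to[0,\infty)$ is concave and $\phi(0)=0$, then $\mathbf M\mapsto\sum_i\phi(\sigma_i(\mathbf M))$ is subadditive.*

(ii) ([2, Theorem 5.6]) *If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+\ell\sqrt{2u})\le e^{-u}$ for $u>0$.*

(iii) ([7, Theorem II.13]) *With probability at least $1-2e^{-t^2/2}$, all singular values of a real $m\times d$ standard Gaussian matrix with $d\le m$ lie within $\sqrt d+t$ of $\sqrt m$.*

In (i), $\phi$ may jump at zero, because the jump contributes a multiple of the rank.

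## 3 The TRPCA Model and Algorithm

We first show why the usual assumptions and the usual models depend on $N_3$. We then introduce the model and the algorithm.

### 3.1 Motivation

- **Motivation for the spreading conditions:**

**Example 1** Let $\mathcal L(:,:,0)$ be the all-ones matrix, and let all other entries vanish. Obtain $\mathcal L'$ by changing the sign of the first horizontal slice. Every Fourier slice of either tensor has rank one, the same singular value, and perfectly flat singular vectors. Yet $\mathcal L-\mathcal L'$ is $(1/N_3)$-sparse. The observation $\mathcal X=\mathcal L$ therefore has two equally incoherent explanations at that rate.

Incoherence does not force energy to be distributed along the tubes. Conditions (S1) and (S2) do.

- **Motivation for the low rank part:**

Let $\phi_k$ $(k\in\mathbb Z_{N_3})$ and $\psi$ be nonnegative concave functions on $[0,\infty)$ that vanish at zero. Such functions are nondecreasing. Consider the *separable model*

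$$\min_{\mathcal L+\mathcal E=\mathcal X}\Phi(\mathcal L)+\Psi(\mathcal E),\qquad \Phi(\mathcal L)=\frac1{N_3}\sum_{k,i}\phi_k(\sigma_i(\hat{\mathbf L}_k)),\quad \Psi(\mathcal E)=\sum_{i,j,l}\psi(|\mathcal E_{ijl}|).\tag{3.1}$$

This family contains (1.2) and the average rank plus $\ell_0$ model. It also contains the model of [15] with its weights evaluated at $\mathcal E$, for which $\phi_k(x)=e^\gamma x/(\gamma+x)$ and $\psi(x)=\lambda\,(x/(x+\epsilon))^p$. It does not contain penalties that depend on the index $i$, such as the partial sums of [12].

We say that (3.1) *recovers* $(\mathcal L,\mathcal E)$ if this pair is its unique minimizer for $\mathcal X=\mathcal L+\mathcal E$.

**Theorem 1** *Let $\mathcal L\ne0$, and let $m_1\le N_1$ and $m_2\le N_2$ be positive integers with*

$$m_1m_2\ge\frac{4N_1N_2}{N_3}\,\frac{\|\mathcal L\|^2}{\|\mathcal L\|_F^2}.\tag{3.2}$$

*For every model (3.1), even one chosen with knowledge of $\mathcal L$, there is an $\mathcal E$ supported on an $m_1\times m_2$ block of tubes such that the model does not recover $(\mathcal L,\mathcal E)$.*

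*Proof* Suppose that all such pairs are recovered. Put $D=N_1N_2N_3$ and $\bar t=\|\mathcal L\|_F/\sqrt D$. For $\mathcal E=0$, compare $(\mathcal L,0)$ with $(0,\mathcal L)$. Jensen's inequality and the monotonicity of $\psi$ give

$$\Phi(\mathcal L)<\Psi(\mathcal L)\le D\psi(\bar t).\tag{3.3}$$

Fix a frequency class $f=\{k,-k\}$ and a number $0<\sigma\le\|\mathcal L\|$. On the block, set

$$\mathcal E_{ijl}=t\cos(2\pi kl/N_3),\qquad t=\frac{|f|\,\sigma}{N_3\sqrt{m_1m_2}}.$$

The Fourier slices of $\mathcal E$ in $f$ have the single nonzero singular value $\sigma$, and the other slices vanish. Hence $\|\mathcal E\|_F^2=|f|\sigma^2/N_3$.

By (3.2), $t\le\bar t$. Concavity gives $\psi(x)\ge\psi(\bar t)x^2/\bar t^{\,2}$ for $0\le x\le\bar t$. Comparing $(\mathcal L,\mathcal E)$ with $(\mathcal L+\mathcal E,0)$ and using Lemma 2(i), we obtain

$$\frac{\psi(\bar t)}{\bar t^{\,2}}\,\frac{|f|\sigma^2}{N_3}\le\Psi(\mathcal E)<\Phi(\mathcal L+\mathcal E)-\Phi(\mathcal L)\le\frac1{N_3}\sum_{k'\in f}\phi_{k'}(\sigma).$$

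Sum this over all classes $f$ and over the nonzero singular values $\sigma$ of the corresponding slice $\hat{\mathbf L}_k$. By (2.1), the result is $D\psi(\bar t)<\Phi(\mathcal L)$, which contradicts (3.3). □

The errors in this proof are sparse in space and concentrated in frequency. They produce a spurious singular value in one or two slices, which a separable penalty absorbs cheaply. We shall instead treat such a singular value as evidence against the whole slice.

### 3.2 The Proposed Model

**Assumption 1** We are given $\kappa\ge1$, an integer $r\ge1$, integers $0\le r_k=r_{-k}\le r$, and numbers $s_k=s_{-k}>0$. For each $k$, the slice $\hat{\mathbf L}_k$ has rank $r_k$, and its nonzero singular values lie in $[s_k/\kappa,\,s_k]$.

The scales $s_k$ may vary arbitrarily with $k$. We consider the model

$$\min_{\mathcal L',\mathcal E'}\|\mathcal X-\mathcal L'-\mathcal E'\|_F\quad\text{s.t.}\quad\operatorname{rank}\hat{\mathbf L}'_k\le r_k,\quad\|\hat{\mathbf L}'_k\|\le2s_k\ \ (k\in\mathbb Z_{N_3}),\quad\mathcal E'\text{ is }\alpha\text{-sparse}.\tag{3.4}$$

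**1) Update $\mathcal E$:** Given a residual $\mathcal R$, scan its entries in order of decreasing magnitude. Accept an entry if both of the following hold:

- its horizontal slice contains fewer than $\lfloor\alpha N_2N_3\rfloor$ accepted entries;
- its lateral slice contains fewer than $\lfloor\alpha N_1N_3\rfloor$ accepted entries.

Let $H_\alpha(\mathcal R)$ be the restriction of $\mathcal R$ to the accepted entries. It is $\alpha$-sparse.

**2) Update $\mathcal L$:** The *gated shrinkage* $G(\mathcal Y)$ has Fourier slices

$$\widehat{G(\mathcal Y)}_k=\begin{cases}[\hat{\mathbf Y}_k]_{r_k},&\text{if }\ \sigma_1(\hat{\mathbf Y}_k)\le2s_k\ \text{ and }\ \sigma_{r_k+1}(\hat{\mathbf Y}_k)\le\dfrac{s_k}{2\kappa},\\[2mm]0,&\text{otherwise.}\end{cases}\tag{3.5}$$

We call the gate *open* in the first case and *closed* in the second. The SVDs at $k$ and $-k$ are chosen to be conjugate, so $G(\mathcal Y)$ is real. A slice erased in one iteration is tested again in the next.

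**Algorithm 1** Gated shrinkage for TRPCA

> **Input:** $\mathcal X$, $\alpha$, $\kappa$, $(r_k)$, $(s_k)$, and the number of iterations $T$.
>
> Set $\mathcal E_0=H_\alpha(\mathcal X)$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> $\qquad\mathcal L_{t+1}=G(\mathcal X-\mathcal E_t)$;
>
> $\qquad\mathcal E_{t+1}=H_\alpha(\mathcal X-\mathcal L_{t+1})$.
>
> **end for**
>
> **Output:** $\mathcal E_T$, and the tensor $\tilde{\mathcal L}_T$ obtained by truncating the $k$-th Fourier slice of $\mathcal X-\mathcal E_T$ to rank $r_k$, for every $k$.

### 3.3 Computational Complexity

An iteration uses two FFTs along the third mode, at most $N_3$ matrix SVDs, and one sort. With the usual operation count for the SVD, its cost is

$$O\big(N_1N_2N_3\,(n+\log(N_1N_2N_3))\big).$$

Apart from the sort, this is the cost of one iteration of the method in [15]. In the noiseless setting of Theorem 2, $\lceil\log_2(1/\varepsilon)\rceil$ iterations give relative error $\varepsilon$, however large the corruptions are.

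## 4 Convergence Analysis of the Proposed Algorithm

We analyze the two updates separately. The first lemma shows that thresholding is affected only by the part of a perturbation that fits on a sparse set.

**Lemma 3** *If $\mathcal E$ is $\alpha$-sparse, then for every $\mathcal Z$,*

$$\|H_\alpha(\mathcal E+\mathcal Z)-\mathcal E\|_F\le c_0|\mathcal Z|_\alpha,\qquad c_0=\sqrt{4+2\sqrt2}<2.614.$$

*Proof* Put $\mathcal R=\mathcal E+\mathcal Z$. Let $S$ be the support of $\mathcal E$ and $S'$ the accepted set. Each entry of $S\setminus S'$ was rejected because its horizontal slice or its lateral slice was already full.

Let $S_i$ and $S_i'$ be the parts of $S$ and $S'$ in horizontal slice $i$. Let $B_i\subseteq S_i\setminus S_i'$ consist of the entries scanned after this slice became full. If $B_i$ is nonempty, then $|S_i'|=\lfloor\alpha N_2N_3\rfloor\ge|S_i|$, so $|B_i|\le|S_i'\setminus S_i|$.

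Every entry of $\mathcal R$ on $S_i'$ is at least as large in magnitude as every entry on $B_i$. Since $\mathcal R=\mathcal Z$ outside $S$,

$$\|P_{B_i}\mathcal R\|_F^2\le\|P_{S_i'\setminus S_i}\mathcal Z\|_F^2.$$

Sum over $i$, and add the same estimate for the lateral slices. This gives $\|P_{S\setminus S'}\mathcal R\|_F^2\le2|\mathcal Z|_\alpha^2$, and hence $\|P_{S\setminus S'}\mathcal E\|_F\le(1+\sqrt2)|\mathcal Z|_\alpha$. Finally,

$$H_\alpha(\mathcal R)-\mathcal E=P_{S'}\mathcal Z-P_{S\setminus S'}\mathcal E.$$

The two terms have disjoint supports, and $1+(1+\sqrt2)^2=c_0^2$. □

The next lemma is the reason for the gate. If the gate is open, the error depends only on the part of the perturbation that meets the true singular spaces. If it is closed, the perturbation is large enough to pay for erasing the slice.

**Lemma 4** *Let $\mathbf L$ be a complex matrix of rank $\rho\ge1$ whose nonzero singular values lie in $[s/\kappa,s]$. Let $\Pi$ and $\Gamma$ be the orthogonal projectors onto the ranges of $\mathbf L$ and $\mathbf L^*$, and let $\mathbf Y=\mathbf L+\Delta$.*

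(i) *If $\sigma_1(\mathbf Y)\le2s$ and $\sigma_{\rho+1}(\mathbf Y)\le s/(2\kappa)$, then*

$$\|[\mathbf Y]_\rho-\mathbf L\|_F^2\le20\kappa^2\big(\|\Pi\Delta\|_F^2+\|\Delta\Gamma\|_F^2\big).$$

(ii) *Otherwise, $\|\mathbf L\|_F\le2\kappa\sqrt\rho\,\|\Delta\|_F$.*

*Proof* (i) Put $\sigma=s/\kappa$ and $\mathbf M=[\mathbf Y]_\rho$. Let $\Pi'$ and $\Gamma'$ project onto the spans of the $\rho$ retained left and right singular vectors. The matrix

$$\mathbf R=\mathbf Y-\mathbf M=(\mathbf I-\Pi')\mathbf Y=\mathbf Y(\mathbf I-\Gamma')$$

satisfies $\|\mathbf R\|\le\sigma/2$. Define

$$x=\|(\mathbf I-\Pi')\Pi\|_F,\qquad y=\|\Gamma(\mathbf I-\Gamma')\|_F,\qquad b=\max\{\|\Pi\Delta\|_F,\|\Delta\Gamma\|_F\}.$$

Since $\mathbf R=(\mathbf I-\Pi')\mathbf R=\mathbf R(\mathbf I-\Gamma')$, we have $\|\Pi\mathbf R\|_F\le\sigma x/2$ and $\|\mathbf R\Gamma\|_F\le\sigma y/2$.

From $\mathbf L=(\mathbf Y-\Delta)\Gamma$ we get

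$$(\mathbf I-\Pi')\mathbf L=\mathbf R\Gamma-(\mathbf I-\Pi')\Delta\Gamma.$$

The left side has Frobenius norm at least $\sigma x$. Hence $\sigma x\le\sigma y/2+b$. By symmetry, $\sigma y\le\sigma x/2+b$. It follows that $\sigma x\le2b$.

We now split $\mathbf M-\mathbf L$ into two orthogonal parts. The first satisfies

$$\|\Pi(\mathbf M-\mathbf L)\|_F=\|\Pi\Delta-\Pi\mathbf R\|_F\le2b.$$

The projectors $\Pi$ and $\Pi'$ have the same rank, so $\|(\mathbf I-\Pi)\Pi'\|_F^2=\rho-\operatorname{tr}(\Pi\Pi')=x^2$. The second part therefore satisfies

$$\|(\mathbf I-\Pi)(\mathbf M-\mathbf L)\|_F=\|(\mathbf I-\Pi)\Pi'\mathbf M\|_F\le2sx\le4\kappa b.$$

Thus $\|\mathbf M-\mathbf L\|_F^2\le(4+16\kappa^2)b^2$, which proves (i).

(ii) By Weyl's inequality, $\sigma_1(\mathbf Y)>2s$ implies $\|\Delta\|>s$. Likewise, $\sigma_{\rho+1}(\mathbf Y)>s/(2\kappa)$ implies $\|\Delta\|>s/(2\kappa)$. In either case $\|\mathbf L\|_F\le\sqrt\rho\,s\le2\kappa\sqrt\rho\,\|\Delta\|_F$. □

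We can now prove the deterministic recovery theorem.

**Theorem 2** *Let $\mathcal X=\mathcal L+\mathcal E+\mathcal W$, where $\mathcal E$ is $\alpha$-sparse. Suppose that $\mathcal L$ satisfies Assumption 1, (S1) and (S2) with*

$$\theta\le\frac1{70\kappa},\qquad\theta_0\le\frac1{20\kappa\sqrt r}.\tag{4.1}$$

*Then, for every $T\ge0$, Algorithm 1 satisfies*

$$\|\mathcal E_T-\mathcal E\|_F\le\frac{2^{-T}\|\mathcal L\|_F}{7\kappa\sqrt r}+40\kappa\|\mathcal W\|_F,\qquad\|\tilde{\mathcal L}_T-\mathcal L\|_F\le2^{-T}\|\mathcal L\|_F+82\kappa\|\mathcal W\|_F.$$

*If $\mathcal W=0$, then $(\mathcal L,\mathcal E)$ is also the unique minimizer of (3.4).*

*Proof* Write $e_t=\|\mathcal E_t-\mathcal E\|_F$ and $w=\|\mathcal W\|_F$. Lemma 3 and (S2), with $K=\mathbb Z_{N_3}$, give

$$e_0\le c_0(\theta_0\|\mathcal L\|_F+w)\le\frac{\|\mathcal L\|_F}{7\kappa\sqrt r}+c_0w.\tag{4.2}$$

At iteration $t$, the gate is applied to $\mathcal L+\Delta$, where $\Delta=(\mathcal E-\mathcal E_t)+\mathcal W$. The tensor $\mathcal E-\mathcal E_t$ is $2\alpha$-sparse. Let $K$ be the symmetric set of frequencies at which the gate is closed. Then

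$$\mathcal L_{t+1}-\mathcal L=\mathcal D-\mathcal L_K,$$

where $\mathcal D$ collects the truncation errors at the open frequencies. Slices with $r_k=0$ contribute to neither term.

Lemmas 4(i) and 1 bound $\mathcal D$, and Lemma 4(ii) bounds $\mathcal L_K$:

$$\|\mathcal D\|_F\le\sqrt{40}\,\kappa(\theta e_t+w),\qquad\|\mathcal L_K\|_F\le2\kappa\sqrt r\,(e_t+w).$$

The tensor $\mathcal L_K$ may be much larger than $\Delta$. However, it is a part of the true tensor, so (S2) applies to it.

We have $\mathcal X-\mathcal L_{t+1}=\mathcal E+(\mathcal W-\mathcal D+\mathcal L_K)$. Lemma 3 and (4.1) now yield

$$\begin{aligned}e_{t+1}&\le c_0\big(w+\|\mathcal D\|_F+\theta_0\|\mathcal L_K\|_F\big)\\&\le c_0\Big(\frac{\sqrt{40}}{70}+\frac1{10}\Big)e_t+c_0\Big(\frac{11}{10}+\sqrt{40}\,\kappa\Big)w\ \le\ \frac12e_t+20\kappa w.\end{aligned}$$

Together with (4.2), this proves the bound on $e_T$ by induction.

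Each slice of $\tilde{\mathcal L}_T$ is a best approximation of rank at most $r_k$ to the corresponding slice of $\mathcal X-\mathcal E_T$. Hence

$$\|\tilde{\mathcal L}_T-\mathcal L\|_F\le2\|\mathcal X-\mathcal E_T-\mathcal L\|_F\le2(e_T+w),$$

which gives the second bound.

Finally, let $\mathcal W=0$. The minimum in (3.4) is zero. For any minimizer $(\mathcal L',\mathcal E')$, the difference $\mathcal L'-\mathcal L=\mathcal E-\mathcal E'$ is $2\alpha$-sparse. All gates are open at $\mathcal L'$, and $G(\mathcal L')=\mathcal L'$. Lemmas 4(i) and 1 give

$$\|\mathcal L'-\mathcal L\|_F\le\sqrt{40}\,\kappa\theta\,\|\mathcal L'-\mathcal L\|_F.$$

Since $\sqrt{40}\,\kappa\theta<1$, we conclude that $\mathcal L'=\mathcal L$ and $\mathcal E'=\mathcal E$. □

## 5 Recovery of Random Tensors

We now verify the hypotheses of Theorem 2 for tensors with Gaussian factors. Throughout this section, write $N=N_3$ and

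$$\omega(\beta)=2\sqrt{\beta\log(e/\beta)},\qquad0<\beta<1.$$

For a standard Gaussian variable $g$ and $\tau=\sqrt{2\log(1/\beta)}$, we shall use

$$\mathbb E(|g|-\tau)_+^2\le e^{-\tau^2/2}=\beta,\qquad\sqrt\beta\,(\tau+1)\le\omega(\beta).\tag{5.1}$$

The first inequality holds because the Gaussian density at $\tau+y$ is at most $e^{-\tau^2/2}$ times its value at $y$, for $y\ge0$.

### 5.1 Spreading of Gaussian Modules

Restricted isometry bounds for random circulant matrices [14] lose powers of $\log N$ in the admissible sparsity. Such a loss would make $\alpha$ depend on $N$. The next lemma moves all logarithms of $N$ into the condition on the number of rows.

**Lemma 5** *Let $\mathcal A\in\mathbb R^{m\times r\times N}$ have independent standard Gaussian entries. Let $0<\beta<1$ and $0<\delta\le1$, and suppose that $m\ge C\delta^{-2}r\log^2(2N)$. With probability at least $1-2\exp(-c\delta^2m/\log(2N))$, both of the following hold:*

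(i) *all singular values of all the slices $\hat{\mathbf A}_k$ lie in $[\frac23\sqrt{mN},\frac43\sqrt{mN}]$;*

(ii) *$\mathfrak U(\mathcal A)$ is $(\beta,\,3\omega(\beta)+\delta)$-spread.*

*Proof* **Step 1: singular values.** If $k=-k$, then $\hat{\mathbf A}_k/\sqrt N$ is a real standard Gaussian matrix. Otherwise $\hat{\mathbf A}_k=\sqrt{N/2}\,(\mathbf G_1+\mathrm i\mathbf G_2)$, where $[\mathbf G_1\ \mathbf G_2]$ is a real $m\times2r$ standard Gaussian matrix. In the second case,

$$\frac{\hat{\mathbf A}_k\mathbf x}{\sqrt N}=[\mathbf G_1\ \mathbf G_2]\,\frac1{\sqrt2}\binom{\mathbf x}{\mathrm i\mathbf x},$$

and the vector on the right has norm $\|\mathbf x\|_2$. Since $m\ge72r$, Lemma 2(iii) with $t=\sqrt m/6$ shows that (i) fails with probability at most $2Ne^{-m/72}$.

**Step 2: discretization.** The elements of $\mathfrak U(\mathcal A)$ are the tensors $\mathcal A*x$ with $x\in\mathbb R^{r\times1\times N}$. Define the seminorm

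$$q(x)=\max_{|S|\le\beta mN}\|P_S(\mathcal A*x)\|_F.$$

Decompose $x=\sum_fx_f$ orthogonally over the frequency classes. There are at most $N$ classes, and $x_f$ ranges over a real space of dimension $d\le2r$.

In an orthonormal basis of that space, take the grid of mesh $1/(2\sqrt{dN})$. The grid cubes centered in the unit ball lie in the ball of radius $5/4$. Since the unit ball has volume at most $(2\pi e/d)^{d/2}$, it contains at most $(11\sqrt N)^{2r}$ grid points.

Let $\mathcal N$ be the set of $x$ with $\|x\|_F\le1$ whose components are all grid points. Rounding coordinates toward zero moves any point of the unit ball into $\mathcal N$, by a distance of at most $1/2$. As $q$ is a seminorm,

$$\sup_{\|x\|_F\le1}q(x)\le2\max_{x\in\mathcal N}q(x).\tag{5.2}$$

**Step 3: a potential.** Let $\tau$ be as in (5.1), and put $h(y)=(|y|-\tau)_+$. For $z\in\mathbb R^{mN}$ and $v\ge0$, define

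$$V(z,v)=\Big(\sum_{e}\mathbb E\,h(z_e+vg)^2\Big)^{1/2}.$$

This function is $1$-Lipschitz in $z$. Since $h^2$ is convex, $V(z,v)\ge V(z,0)=\|h(z)\|_2$.

Let $\xi$ be a random vector whose coordinates are centered Gaussians of variance $a^2$, with arbitrary dependence. Jensen's inequality gives

$$\mathbb E\,V(z+\xi,v)\le V\big(z,\sqrt{v^2+a^2}\big).\tag{5.3}$$

**Step 4: chaining.** For $x\in\mathcal N$, order the classes by decreasing $\|x_f\|_F$, breaking ties by a fixed rule. Let $F_j$ consist of the classes in positions $2^{j-1},\dots,2^j-1$. There are $J\le\log_2(2N)$ nonempty blocks. Put

$$x^j=\sum_{f\in F_j}x_f,\qquad x^{\le j}=x^1+\dots+x^j,\qquad a_j=\max_{f\in F_j}\|x_f\|_F,$$

and

$$V_j=V\Big(\mathcal A*x^{\le j},\sqrt{1-\|x^{\le j}\|_F^2}\Big),\qquad V_0=V(0,1)\le\sqrt{\beta mN}.$$

The quantities $V_j$, $V_{j-1}$ and $a_j$ depend on $x$ only through the ordered list of pairs $(f,x_f)$ in the first $j$ blocks. The number of possible lists is at most

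$$\big(N(11\sqrt N)^{2r}\big)^{2^j}\le e^{2^jH},\qquad H=7r\log(2N).$$

Fix one list. The components $\mathcal A_f$ are independent standard Gaussian vectors in orthogonal subspaces. Condition on those with $f\in F_1\cup\dots\cup F_{j-1}$. The increment $\mathcal A*x^j$ depends only on the components with $f\in F_j$, and each of its entries has variance $\|x^j\|_F^2$. By (5.3), the conditional mean of $V_j$ is at most $V_{j-1}$.

By (2.1), the map $\mathcal A\mapsto\mathcal A*x^j$ has norm at most $\sqrt N\,a_j$. Lemma 2(ii) therefore shows that

$$V_j\le V_{j-1}+\sqrt N\,a_j\sqrt{2^{j+1}(H+u)}\tag{5.4}$$

fails with probability at most $e^{-2^j(H+u)}$. For $u\ge1$, a union bound makes (5.4) hold for all lists and all $j$, except with probability $\sum_{j\ge1}e^{-2^ju}\le e^{-u}$.

For $j\ge2$, the ordering gives $2^{j-2}a_j^2\le\|x^{j-1}\|_F^2$. Also $a_1\le1$. Hence $\sum_j2^ja_j^2\le6$, and $\sum_j2^{j/2}a_j\le\sqrt{6J}$. Summing (5.4), we obtain for all $x\in\mathcal N$

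$$\|h(\mathcal A*x)\|_F\le V_J\le\sqrt{\beta mN}+\sqrt{12NJ(H+u)}.$$

**Step 5: conclusion.** Since $|y|\le\tau+h(y)$, we have $q(x)\le\tau\sqrt{\beta mN}+\|h(\mathcal A*x)\|_F$. By (5.1) and (5.2), every $x$ satisfies

$$q(x)\le2\sqrt{mN}\Big(\omega(\beta)+\sqrt{12J(H+u)/m}\Big)\|x\|_F.$$

Take $u=\delta^2m/(216J)$. For $C$ large enough, $u\ge H\ge1$, so the square root inside the parentheses is at most $\delta/3$. On the event (i), $\|\mathcal A*x\|_F\ge\frac23\sqrt{mN}\,\|x\|_F$. This proves (ii).

The total failure probability is at most $e^{-u}+2Ne^{-m/72}\le2e^{-u}$, which has the stated form. □

For a product of two Gaussian tensors, (S2) holds with a smaller constant than Lemma 1 provides.

**Lemma 6** *Let $\mathcal A\in\mathbb R^{N_1\times r\times N}$ and $\mathcal B\in\mathbb R^{N_2\times r\times N}$ be independent standard Gaussian tensors, and let $\mathcal L=\mathcal A*\mathcal B^T$. Suppose that $0<\delta\le1$ and $N_2\ge C\delta^{-2}\log(2N)$. Outside an event of probability $2e^{-c\delta^2N_2}$, if both factors satisfy Lemma 5(i), then (S2) holds with*

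$$\theta_0=3\omega(\alpha)+\delta/\sqrt r.$$

*Proof* Condition on an $\mathcal A$ that satisfies Lemma 5(i). Fix a symmetric set $K$ with $j\ge1$ elements. The entries in horizontal slice $i$ of $\mathcal L_K=\mathcal A_K*\mathcal B^T$ are centered Gaussians of variance $v_i^2=\|\mathcal A_K(i,:,:)\|_F^2$. Moreover,

$$\sum_iv_i^2=\|\mathcal A_K\|_F^2\le\tfrac{16}9N_1rj.$$

Let $z_i$ denote that slice, and take $\tau$ from (5.1) with $\beta=\alpha$. On any $\alpha$-sparse set, the norm of $z_i$ is at most

$$\tau v_i\sqrt{\alpha N_2N}+\|(|z_i|-\tau v_i)_+\|_F.$$

By (5.1), this quantity has root mean square at most $\omega(\alpha)v_i\sqrt{N_2N}$. Consequently,

$$\mathbb E|\mathcal L_K|_\alpha\le\tfrac43\,\omega(\alpha)\sqrt{N_1N_2Nrj}.$$

As a function of $\mathcal B$, the seminorm $|\mathcal L_K|_\alpha$ has Lipschitz constant at most $\|\mathcal A\|\le\frac43\sqrt{N_1N}$. There are at most $N^j$ sets $K$ of size $j$. For $u\ge1$, Lemma 2(ii) and a union bound give

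$$|\mathcal L_K|_\alpha\le\tfrac43\sqrt{N_1N_2Nrj}\left(\omega(\alpha)+\sqrt{\frac{2(\log N+u)}{rN_2}}\right)$$

for all $K$, except with probability $\sum_{j\ge1}e^{-ju}\le2e^{-u}$.

If $\mathcal B$ also satisfies Lemma 5(i), then $\|\mathcal L_K\|_F\ge\frac49\sqrt{N_1N_2Nrj}$. Take $u=\delta^2N_2/36$, which is at least $\max\{1,\log N\}$ for $C$ large enough. The claim follows. □

### 5.2 Exact Recovery

We now state the main result.

**Theorem 3** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal L=a\,\mathcal A*\mathcal B^T$, where $a>0$ is unknown and $\mathcal A\in\mathbb R^{N_1\times r\times N_3}$, $\mathcal B\in\mathbb R^{N_2\times r\times N_3}$ are independent standard Gaussian tensors. Suppose that*

$$n\ge Cr\log^2(2N_3),\qquad0<\alpha\le\frac{c}{r\log(2r)}.$$

*With probability at least $1-6\exp(-cn/\log(2N_3))$, the following holds simultaneously for all $\alpha$-sparse $\mathcal E$. Given $\mathcal X=\mathcal L+\mathcal E$, Algorithm 1 with*

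$$r_k=r,\qquad\kappa=24,\qquad s_k=\frac{5\,\|\mathcal X-H_\alpha(\mathcal X)\|_F}{\sqrt r}$$

*satisfies $\|\tilde{\mathcal L}_T-\mathcal L\|_F\le2^{-T}\|\mathcal L\|_F$ for every $T\ge0$.*

*Proof* Apply Lemma 5 to both factors with $\beta=2\alpha$, and apply Lemma 6. In each case take $\delta=1/3360$. For $c$ small enough, $3\omega(2\alpha)\le\delta$ and $3\omega(\alpha)\le\delta/\sqrt r$.

We have $\mathfrak U(\mathcal L)\subseteq\mathfrak U(\mathcal A)$ and $\mathfrak U(\mathcal L^T)\subseteq\mathfrak U(\mathcal B)$. With the stated probability, (S1) and (S2) therefore hold with

$$\theta=\frac1{1680},\qquad\theta_0=\frac1{1680\sqrt r}.$$

These values satisfy (4.1) for $\kappa=24$. The event does not depend on $\mathcal E$.

It remains to check Assumption 1. By Lemma 5(i), every $\hat{\mathbf L}_k$ has rank $r$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest nonzero singular values over all slices. Then

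$$\sigma_+\le4\sigma_-,\qquad\sigma_-\le\|\mathcal L\|_F/\sqrt r\le\sigma_+.\tag{5.5}$$

Lemma 3 and (S2) give $\|H_\alpha(\mathcal X)-\mathcal E\|_F\le\|\mathcal L\|_F/7$. Thus $\|\mathcal X-H_\alpha(\mathcal X)\|_F$ lies between $\frac67\|\mathcal L\|_F$ and $\frac87\|\mathcal L\|_F$. It follows that

$$\sigma_+\le\tfrac{30}7\sigma_-\le s_k\le\tfrac{40}7\sigma_+\le24\sigma_-.$$

Assumption 1 holds, and Theorem 2 completes the proof. □

The spectrum need not be flat, provided that its profile is approximately known.

**Theorem 4** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal A$ and $\mathcal B$ be as in Theorem 3, let $\kappa\ge1$, and suppose that*

$$n\ge C\kappa^2r^2\log^2(2N_3),\qquad0<\alpha\le\frac{c}{\kappa^2r\log(2\kappa r)}.$$

*With probability at least $1-4\exp(-cn/(\kappa^2r\log(2N_3)))$, the conclusions of Theorem 2 hold simultaneously for all $\alpha$-sparse $\mathcal E$, all $\mathcal W$, and all tensors $\mathcal L=\mathcal A*\mathcal C*\mathcal B^T$ that satisfy Assumption 1 with the parameters supplied to the algorithm. The core $\mathcal C\in\mathbb R^{r\times r\times N_3}$ may depend on $\mathcal A$ and $\mathcal B$.*

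*Proof* Apply Lemma 5 to both factors with $\beta=2\alpha$ and $\delta=1/(140\kappa\sqrt r)$. For $c$ small enough, $3\omega(2\alpha)\le\delta$. The two modules of $\mathcal L$ lie in $\mathfrak U(\mathcal A)$ and $\mathfrak U(\mathcal B)$, so (S1) holds with $\theta=1/(70\kappa\sqrt r)$. Lemma 1 gives (S2) with $\theta_0=\theta$. Hence (4.1) holds. □

### 5.3 Comparison with Separable Models

**Corollary 1** *Suppose that $rN_3\ge64$, and let $\mathcal L$ lie in the event constructed in the proof of Theorem 3. Every model (3.1) fails to recover $(\mathcal L,\mathcal E)$ for some $\mathcal E$ that is $\alpha_*$-sparse, where*

$$\alpha_*=\frac8{\sqrt{rN_3}}+\frac1n.$$

*If $rN_3\ge64N_1N_2$, then $\mathcal E$ can be supported on a single tube.*

*Proof* By (5.5), $\|\mathcal L\|^2/\|\mathcal L\|_F^2\le16/r$. Apply Theorem 1 with $m_i=\lceil8N_i/\sqrt{rN_3}\rceil$. An $m_1\times m_2$ block of tubes occupies at most a fraction $\max_im_i/N_i\le\alpha_*$ of each horizontal and lateral slice. For the last claim, take $m_1=m_2=1$. □

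Fix $r$, and let $N_3\to\infty$ with $n\ge Cr\log^2(2N_3)$. Algorithm 1 then corrects a fixed positive fraction of adversarial errors, while $\alpha_*\to0$. Corollary 1 concerns global minimizers. It makes no claim about which stationary point a particular solver finds.

**Remark 1** Algorithm 1 uses the spreading of $\mathfrak U(\mathcal L)$ but never verifies it. For an unstructured random subspace of dimension $rN_3$ in $\mathbb R^{N_1N_3}$, the polynomial-time certificates of [8] require roughly $\alpha^2r^2N_3\ll N_1$. Low-degree lower bounds suggest that this condition is necessary [17]. Theorem 3 allows $N_3$ to be far larger than any power of $N_1$.

## 6 Concluding Remarks

For Gaussian tensors of low tubal rank whose side lengths are at least $Cr\log^2(2N_3)$, the tube length does not limit the fraction of adversarial errors that can be corrected efficiently. Separable surrogates, whether convex or not, lose this property because they average their penalties over the frequencies. A test applied to each Fourier slice restores it, at the cost of one t-SVD and one sort per iteration. The results are theoretical: we report no experiments and have not optimized the constants.

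Two questions remain. The first is whether the factor $1/(r\log2r)$ can be removed by an efficient method, uniformly in $N_3$. We do not claim that it is optimal. It arises in Lemma 4(ii), where one spurious direction can force the erasure of $r$ true ones.

Uniqueness alone does not require this factor. Suppose that $\mathcal L$ and $\mathcal L'$ both satisfy (S1) with $2\theta^2<1$, and that $\Delta=\mathcal L-\mathcal L'$ is $2\alpha$-sparse. Let $\Gamma_k'$ be the row projectors of $\mathcal L'$. Then $(\mathbf I-\Pi_k)\hat\Delta_k=(\mathbf I-\Pi_k)\hat\Delta_k\Gamma_k'$. Lemma 1 gives $\|\Delta\|_F^2\le2\theta^2\|\Delta\|_F^2$, so $\Delta=0$. By Lemma 5, Gaussian tensors meet this condition at a rate independent of both $r$ and $N_3$.

The second question is whether Theorem 4 has an efficient counterpart when the ranks and scales of the Fourier slices are unknown and vary without restriction.

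## References

1. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford (2013)
3. Cai, S.T., Luo, Q.L., Yang, M., Li, W., Xiao, M.Q.: Tensor robust principal component analysis via nonconvex low rank approximation. Appl. Sci. **9**(7), 1411 (2019)
4. Candès, E.J., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? J. ACM **58**(3), 1–37 (2011)
5. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory **51**(12), 4203–4215 (2005)
6. Chandrasekaran, V., Sanghavi, S., Parrilo, P.A., Willsky, A.S.: Rank-sparsity incoherence for matrix decomposition. SIAM J. Optim. **21**(2), 572–596 (2011)
7. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland, Amsterdam (2001)
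8. Diakonikolas, I., Hopkins, S.B., Pensia, A., Tiegel, S.: SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203 (2024)
9. Forney, G.D.: Generalized minimum distance decoding. IEEE Trans. Inform. Theory **12**(2), 125–131 (1966)
10. Guruswami, V., Lee, J.R., Razborov, A.: Almost Euclidean subspaces of $\ell_1^N$ via expander codes. Combinatorica **30**(1), 47–68 (2010)
11. Hsu, D., Kakade, S.M., Zhang, T.: Robust matrix decomposition with sparse corruptions. IEEE Trans. Inform. Theory **57**(11), 7221–7234 (2011)
12. Jiang, T.X., Huang, T.Z., Zhao, X.L., Deng, L.J.: Multi-dimensional imaging data recovery via minimizing the partial sum of tubal nuclear norm. J. Comput. Appl. Math. **372**, 112680 (2020)
13. Kilmer, M.E., Martin, C.D.: Factorization strategies for third-order tensors. Linear Algebra Appl. **435**(3), 641–658 (2011)
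14. Krahmer, F., Mendelson, S., Rauhut, H.: Suprema of chaos processes and the restricted isometry property. Commun. Pure Appl. Math. **67**(11), 1877–1904 (2014)
15. Li, M., Li, W., Chen, Y., Xiao, M.: The nonconvex tensor robust principal component analysis approximation model via the weighted $\ell_p$-norm regularization. J. Sci. Comput. **89**, 67 (2021)
16. Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., Yan, S.: Tensor robust principal component analysis with a new tensor nuclear norm. IEEE Trans. Pattern Anal. Mach. Intell. **42**(4), 925–938 (2020)
17. Mao, C., Wein, A.S.: Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081 (2021)
18. Netrapalli, P., Niranjan, U.N., Sanghavi, S., Anandkumar, A., Jain, P.: Non-convex robust PCA. In: Advances in Neural Information Processing Systems, vol. 27 (2014)
19. Qiu, H., Wang, Y., Tang, S., Meng, D., Yao, Q.: Fast and provable nonconvex tensor RPCA. In: International Conference on Machine Learning (2022)
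20. Wedin, P.-Å.: Perturbation bounds in connection with singular value decomposition. BIT **12**, 99–111 (1972)
21. Wu, T.: Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696 (2025)
22. Yi, X., Park, D., Chen, Y., Caramanis, C.: Fast algorithms for robust PCA via gradient descent. In: Advances in Neural Information Processing Systems, vol. 29 (2016)
23. Zhou, T., Tao, D.: GoDec: randomized low-rank and sparse matrix decomposition in noisy case. In: International Conference on Machine Learning (2011)
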